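\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\bT}{\mathbf T}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Wonham theorem for stochastic linear systems:\\ generic model and pole assignment by state feedback}
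\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We ask which closed-loop dynamics a constant state feedback can give to a linear system with finitely many multiplicative noises. For arbitrary coefficient matrices, we prove that a Hautus-type rank inequality is necessary and sufficient for the closed loop to be made similar to almost every stochastic linear system of the same order. When the inequality fails, the attainable systems form a null set. For backward-structured systems (with invertible drift matrix in discrete time), the inequality is equivalent to exact controllability. For these systems it is also equivalent to the assignability of almost every second-moment spectrum that a system of that order can have. An example of order four shows that ``almost every'' cannot be replaced by ``every''. Finally, consider a generic discrete-time system with $n$ states, $m$ inputs and $d\geq1$ noises. Its second-moment poles can be placed throughout some open set if and only if $m\geq(n+1)/2$, and at almost every possible location if and only if $m\geq dn+1$.

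\medskip
\noindent{\bf Key words.}
Pole assignment, exact controllability, multiplicative noise, backward-structured system, Hautus-type criterion, generic matrices.

\section{Introduction}

Fix $d\geq1$. On a complete probability space, let $w_k=(w_k^1,\ldots,w_k^d)$, $k\geq0$, be independent random vectors with mean zero and identity covariance, and put $w_k^0=1$. Let $\mathcal F_k$ be generated by $w_0,\ldots,w_k$, with $\mathcal F_{-1}$ trivial. We study the system
\begin{equation}\label{eq:system}
x_{k+1}=\sum_{i=0}^d w_k^i(A_ix_k+B_iu_k),\qquad x_0=y\in\R^n,
\end{equation}
where $A_i\in\R^{n\times n}$, $B_i\in\R^{n\times m}$, and each $u_k$ is square-integrable and $\mathcal F_{k-1}$-measurable. An important case is the backward-structured system
\begin{equation}\label{eq:backward}
x_{k+1}=Ax_k+Bu_k+Cz_k+w_kz_k,
\end{equation}
which has one noise and the pair $(u,z)$ as its input. A feedback $u_k=\Theta x_k$ turns \eqref{eq:system} into an uncontrolled system of the form
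\begin{equation}\label{eq:model}
\xi_{k+1}=(T_0+w_k^1T_1+\cdots+w_k^dT_d)\xi_k .
\end{equation}
We call the tuple $T=(T_0,\ldots,T_d)$ a \emph{model}. Our question is which models can be produced by feedback, up to a constant change of coordinates.

Without noise, the answer is the theorem of \citet{wonham}: the closed-loop eigenvalues can be chosen freely if and only if the system is controllable. Controllability is therefore equivalent to the closed loop being similar, for a suitable gain, to almost any given matrix. The test of \citet{hautus} identifies the eigenvalues that cannot be moved.

Much of the surrounding theory has a stochastic version. \citet{peng} found a rank condition for exact controllability of stochastic differential equations, and \citet{luwang} classified the controllability notions for arbitrary constant coefficients. Hautus criteria and controllability decompositions for backward-structured systems are due to \citet{sun} in continuous time and to \citet{zuo} in discrete time. The latter paper is our starting point.

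Less is known about assignment. \citet{zhangchen} studied stabilization through the spectrum of the closed-loop second-moment operator, which has $n(n+1)/2$ eigenvalues, and \citet{zhangxie} studied the confinement of this spectrum to a strip. The closest result to ours is that of \citet{liupeng}: for continuous-time backward-structured systems, exact controllability is equivalent to the free assignment of one number, the exponential convergence index. \citet{luwang} obtained arbitrarily fast mean-square decay for every null controllable equation. We know of no earlier criterion for assigning the whole spectrum, or the whole closed loop.

Three things separate this problem from the deterministic one. First, eigenvalues no longer describe a system: a generic model has $dn^2+1$ independent similarity invariants. Second, there is no finite list of canonical forms under feedback (Remark~\ref{rk:moduli}), so the companion-form proof is unavailable. Third, the second-moment operator is positive, so not every list of numbers is a spectrum. The most one can ask is to attain the spectra that some model has.

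Our criterion involves, for a matrix $R$ with $r$ rows and $n$ columns, the block matrix
\[
\cH(R)=\begin{pmatrix}R&0\\ RA_0&RB_0\\ \vdots&\vdots\\ RA_d&RB_d\end{pmatrix}.
\]
It reads
\begin{equation}\label{eq:H}
\rank\cH(R)>(d+1)r\quad\text{for all }1\leq r\leq n\text{ and all }R\in\R^{r\times n}\text{ of rank }r.
\tag{H}
\end{equation}
For $d=0$ this would say that no nonzero $A_0^\top$-invariant subspace lies in $\ker B_0^\top$, which is the Hautus test. We prove the following.

\begin{enumerate}[(i)]
\item For arbitrary coefficients, \eqref{eq:H} holds if and only if almost every model of order $n$ can be assigned. The gain is then a rational function of the model. If \eqref{eq:H} fails, the assignable models form a null set (Theorem~\ref{thm:main}). Every system has a largest subspace on which almost every model can be assigned (Theorem~\ref{thm:decomposition}).

\item Under \eqref{eq:H}, every list of real scalar modes and almost every possible second-moment spectrum can be assigned (Proposition~\ref{prop:modes} and Theorem~\ref{thm:poles}). Suppose that the stacked matrix of the blocks $(A_i,B_i)$ has full row rank, as it does for \eqref{eq:backward} with $A$ invertible. Then each of these properties is equivalent to exact null controllability (Theorem~\ref{thm:wonham}). In continuous time, with full control of the diffusion, each is equivalent to exact controllability (Corollary~\ref{cor:continuous}). Exceptional spectra do occur (Proposition~\ref{prop:sharp}).

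\item For generic coefficients, we find the exact numbers of inputs needed for local and for almost everywhere pole assignment (Theorem~\ref{thm:generic}).
\end{enumerate}

As in \citet{bhattacharyya}, we reduce assignment to finding an invertible solution of a Sylvester equation. Such solutions are homomorphisms between representations of a quiver. Rank and deformation arguments for general representations go back to \citet{schofield} and \citet{crawley}, and inequalities like \eqref{eq:H} describe the noncommutative rank of a matrix pencil \citep{fortin}. That theory computes the \emph{dimension} of the solution space when the order of the model is large enough \citep{crawley,derksen}. Feedback requires an \emph{invertible} solution at order exactly $n$, and producing one is the main step of this paper.

Section~\ref{sec:prelim} reformulates \eqref{eq:H}. Section~\ref{sec:model} treats models, Section~\ref{sec:poles} treats poles and exact controllability, and Section~\ref{sec:conclusion} concludes.

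We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and put $\nu=n(n+1)/2$. The symbol $\Lambda^j$ denotes an exterior power. ``Almost every'' refers to Lebesgue measure. Monic real polynomials of degree $\nu$ are identified with their coefficient vectors in $\R^\nu$.

\section{Preliminaries}\label{sec:prelim}

A model of order $N$ is a tuple $T=(T_0,\ldots,T_d)$ of $N\times N$ matrices. The closed-loop model of a gain $\Theta\in\R^{m\times n}$ is $T^\Theta=(A_i+B_i\Theta)_{i=0}^d$.

\begin{definition}
A real model $T$ of order $n$ is \emph{assignable} if there are a gain $\Theta$ and an invertible $X\in\R^{n\times n}$ such that $(A_i+B_i\Theta)X=XT_i$ for $i=0,\ldots,d$.
\end{definition}

In that case the closed-loop trajectories are exactly the processes $x_k=X\xi_k$, where $\xi$ solves \eqref{eq:model}. This identity holds along every noise path. The two systems thus have the same Lyapunov exponents and the same growth rates of all moments.

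\begin{definition}
For a real model $T$ of order $n$, let $\cL_T(P)=\sum_{i=0}^dT_iPT_i^\top$ on $\mathbb S^n$, and let $p_T(\lambda)=\det(\lambda I-\cL_T)$. The roots of $p_T$ are the \emph{poles} of $T$. A polynomial is \emph{admissible} if it equals $p_T$ for some $T$. It is \emph{assignable} if it equals $p_{T^\Theta}$ for some $\Theta$.
\end{definition}

The solution of \eqref{eq:model} satisfies $\E(\xi_k\xi_k^\top)=\cL_T^k(\xi_0\xi_0^\top)$, and similar models have the same poles.

\begin{definition}
System \eqref{eq:system} is \emph{exactly null controllable} if each initial state can be steered to zero almost surely in finitely many steps.
\end{definition}

For system \eqref{eq:backward}, \citet{zuo} shows that this is equivalent to exact controllability on some finite horizon, in the sense defined there.

We shall use a geometric form of \eqref{eq:H}. Define the \emph{transition space}
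\[
\cE=\{(x,A_0x+B_0u,\ldots,A_dx+B_du):x\in\R^n,\ u\in\R^m\}\subset(\R^n)^{d+2}.
\]
For a subspace $V\subset\R^n$, put
\[
\cE_V=\cE\cap V^{d+2},\qquad e(V)=\dim\cE_V-(d+1)\dim V.
\]

\begin{lemma}\label{lem:excess}
\begin{enumerate}[(i)]
\item Condition \eqref{eq:H} holds if and only if $e(V)<e(\R^n)$ for every subspace $V\neq\R^n$.
\item Suppose that, after a permutation of the $d+2$ components,
\begin{equation}\label{eq:solved}
\cE=\Big\{(v,v_0,\ldots,v_d):v-\sum_{i=0}^dM_iv_i\in V_0\Big\}
\end{equation}
for some matrices $M_i$ and some subspace $V_0$. Then the maximizers of $e$ are the subspaces that contain $V_0$ and are invariant under every $M_i$. Hence \eqref{eq:H} holds if and only if $\R^n$ is the only such subspace.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Let $R$ have full row rank $r$ and kernel $V$. Applying $R$ to each component maps $\cE$ onto $\im\cH(R)$, with kernel $\cE_V$. Since $r=n-\dim V$, we get $\rank\cH(R)-(d+1)r=e(\R^n)-e(V)$.

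(ii). Put $\widetilde V=V+V_0+\sum_iM_iV$. The map $(v,v_0,\ldots,v_d)\mapsto v-\sum_iM_iv_i$ induces a surjection $V^{d+2}\to\widetilde V/V_0$ with kernel $\cE_V$. Therefore
\[
e(V)=\dim V_0-(\dim\widetilde V-\dim V),
\]
and this is maximal exactly when $\widetilde V=V$.
\end{proof}

\begin{remark}\label{rk:moduli}
The choice $R=I$ shows that \eqref{eq:H} requires $m\geq dn+1$. For $m=dn+1$, the generic transition spaces form an open subset of the Grassmannian of subspaces of codimension $n-1$ in $\R^{(d+2)n}$. Feedback and changes of input leave $\cE$ unchanged, while changes of state coordinates supply at most $n^2-1$ parameters. At least
\[
(n-1)\big((d+1)n+1\big)-(n^2-1)=dn(n-1)
\]
continuous invariants remain.
\end{remark}

For a model $T$ of order $N$, define the \emph{Sylvester map} $\Psi_T=(\Psi_{T,0},\ldots,\Psi_{T,d})$ by
\[
\Psi_{T,i}(X,U)=A_iX+B_iU-XT_i,
\]
where $X$ is $n\times N$ and $U$ is $m\times N$. A model of order $n$ is assignable if and only if $\Psi_T(X,U)=0$ has a solution with $X$ invertible. The gain is then $\Theta=UX^{-1}$.

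\begin{lemma}\label{lem:count}
Let $R$ be an $r\times n$ matrix and $T$ a model of order $N$, both with entries in a field containing $\R$. Consider the following statements.
\begin{enumerate}[(a)]
\item $\rank\cH(R)>(d+1)r$.
\item There are $Y,U$ over that field with $RY\neq0$ and $R\Psi_{T,i}(Y,U)=0$ for all $i$.
\end{enumerate}
Then (a) implies (b). If $\Psi_T$ is surjective, then (b) implies (a).
\end{lemma}

\begin{proof}
The tuples
\[
(Z,Z_0,\ldots,Z_d)=\big(RY,\ R(A_0Y+B_0U),\ \ldots,\ R(A_dY+B_dU)\big)
\]
form a space of dimension $N\rank\cH(R)$. Map this space to one of dimension $N(d+1)r$ by sending a tuple to $(Z_i-ZT_i)_i$. An element of the kernel is nonzero exactly when $Z\neq0$. So (b) says that the kernel is nonzero, which follows from (a). If $\Psi_T$ is surjective and $R$ has full row rank, our map is surjective, and a nonzero kernel gives (a).
\end{proof}

Here and below, $R$ is always understood to have full row rank, as in \eqref{eq:H}. This is part of the hypothesis of Lemma~\ref{lem:count}.

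\section{Model assignment}\label{sec:model}

We solve the Sylvester equation once, for a model whose entries are indeterminates. The equation is unchanged when the model is conjugated, and this symmetry will force a solution of full rank.

Fix $N\geq1$. Let $\bT=(\bT_0,\ldots,\bT_d)$ be a tuple of $N\times N$ matrices of independent indeterminates, and let $\K=\R(\bT)$ be the field of rational functions in them. For $g\in GL_N(\R)$, let $\tau_g$ be the automorphism of $\K$ that substitutes $g^{-1}\bT_ig$ for each $\bT_i$.

Let $\varrho$ be a representation of $GL_N(\R)$ on a finite-dimensional real space $\mathcal V$, with entries polynomial in $g$ and $(\det g)^{-1}$. The group acts on $\K\otimes\mathcal V$ by
\[
g\cdot f=\varrho(g)\,\tau_g(f).
\]
We call a $\K$-subspace \emph{stable} if this action preserves it. We say that $\varrho$ has \emph{weight} $\delta\in\mathbb Z$ if $\varrho(tI)=t^\delta I$ for all $t\neq0$.

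The next lemma uses a standard device of invariant theory. It is closely related to the theorem of \citet{amitsur} that generic matrices generate a domain, and to the regularity lemma of \citet{ivanyos}.

\begin{lemma}\label{lem:weight}
If $\varrho$ has weight $\delta$ and $\cW\subset\K\otimes\mathcal V$ is stable, then $N$ divides $\delta\dim_\K\cW$.
\end{lemma}

\begin{proof}
We may assume that $j=\dim_\K\cW\geq1$. The line $\Lambda^j\cW\subset\K\otimes\Lambda^j\mathcal V$ is stable. Since $\R[\bT]$ has unique factorization, this line is spanned by a vector $\omega$ whose coordinates are polynomials without a common factor. Such a vector is unique up to a nonzero real factor.

The coordinates of $g\cdot\omega$ are again polynomials without a common factor. Hence $g\cdot\omega=\chi(g)\omega$, where $\chi:GL_N(\R)\to\R\setminus\{0\}$ is a homomorphism that is polynomial in $g$ and $(\det g)^{-1}$. It is trivial on the commutator subgroup $SL_N(\R)$. On the matrices $\diag(t,1,\ldots,1)$ it is a multiplicative Laurent polynomial in $t$, hence a power $t^l$. Thus $\chi=\det^l$.

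For $g=tI$ the substitution $\tau_g$ is the identity, so $g\cdot\omega=t^{j\delta}\omega$. Therefore $j\delta=Nl$.
\end{proof}

Define the $\K$-space
\[
\cX=\{X\in\K^{n\times N}:\Psi_\bT(X,U)=0\text{ for some }U\in\K^{m\times N}\}.
\]
Let the group act on matrices $X\in\K^{n\times N}$ and on vectors $\xi\in\K^N$ by
\begin{equation}\label{eq:action}
g\cdot X=\tau_g(X)g^{-1},\qquad g\cdot\xi=g\,\tau_g(\xi),\qquad\text{so that}\quad(g\cdot X)(g\cdot\xi)=\tau_g(X\xi).
\end{equation}
With the same action on $U$ as on $X$, we have
\begin{equation}\label{eq:equivariance}
\Psi_{\bT,i}(g\cdot X,g\cdot U)=g\cdot\Psi_{\bT,i}(X,U).
\end{equation}
In particular $\cX$ is stable. Let $\rho$ be the largest rank of an element of $\cX$.

In a general linear space of singular matrices, the range varies from one element to another. The next lemma shows that this does not happen for the elements of maximal rank in $\cX$.

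\begin{lemma}\label{lem:range}
If $\rho<N$, there is $X_*\in\cX$ such that $\im X\subset\im X_*$ for every $X\in\cX$.
\end{lemma}

\begin{proof}
The case $\rho=0$ is trivial, so assume $\rho\geq1$. For $\delta\geq0$, let $\mathcal P_\delta$ be the $\K$-space of homogeneous polynomial maps $\alpha:\cX\to\Lambda^\rho\K^n$ of degree $\delta$ such that
\begin{equation}\label{eq:wedge}
\alpha(X)\wedge X\xi=0\qquad\text{for all }X\in\cX,\ \xi\in\K^N.
\end{equation}
When $\rank X=\rho$, condition \eqref{eq:wedge} says that $\alpha(X)$ lies on the line $\Lambda^\rho(\im X)$. The wedge product of $\rho$ suitably chosen columns of $X$ is a nonzero element of $\mathcal P_\rho$. Let $\delta\leq\rho$ be the least degree with $\mathcal P_\delta\neq0$.

We claim that $\dim_\K\mathcal P_\delta=1$. Take $0\neq\alpha\in\mathcal P_\delta$. Its coordinates have no common factor of positive degree in $X$, since dividing by such a factor would preserve \eqref{eq:wedge} and lower the degree. Let $\alpha'\in\mathcal P_\delta$. The vectors $\alpha(X)$ and $\alpha'(X)$ are proportional on the Zariski dense set where $\rank X=\rho$. Hence $\alpha'=f\alpha$ for a rational function $f$ on $\cX$. Because the coordinates of $\alpha$ are coprime, $f$ is a polynomial. Comparing degrees gives $f\in\K$, which proves the claim.

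Let $\mathcal V$ be the real space of homogeneous polynomial maps $\R^{n\times N}\to\Lambda^\rho\R^n$ of degree $\delta$, with $(\varrho(g)\beta)(X)=\beta(Xg)$. This representation has weight $\delta$. An element $\beta\in\K\otimes\mathcal V$ is a polynomial map on $\K^{n\times N}$, and
\begin{equation}\label{eq:beta}
(g\cdot\beta)(g\cdot X)=\tau_g(\beta(X)).
\end{equation}
Let $\cW_0$ consist of the maps $\beta$ that vanish on $\cX$. Let $\cW_1$ consist of those whose restriction to $\cX$ belongs to $\mathcal P_\delta$. Both spaces are stable, by \eqref{eq:action}, \eqref{eq:beta} and the stability of $\cX$. Every homogeneous polynomial map on $\cX$ extends to $\K^{n\times N}$, so $\cW_1/\cW_0\cong\mathcal P_\delta$. Lemma~\ref{lem:weight} now shows that $N$ divides
\[
\delta\,(\dim_\K\cW_1-\dim_\K\cW_0)=\delta .
\]
Since $\delta\leq\rho<N$, we conclude that $\delta=0$.

Thus $\alpha$ does not depend on $X$. Choose $X_*\in\cX$ of rank $\rho$. Then $\alpha$ spans $\Lambda^\rho(\im X_*)$, and \eqref{eq:wedge} gives $X\xi\in\im X_*$ for all $X\in\cX$ and all $\xi$.
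\end{proof}

We next differentiate the Sylvester equation with respect to the model.

\begin{proposition}\label{prop:rank}
If \eqref{eq:H} holds, then $\rho=\min(n,N)$.
\end{proposition}

\begin{proof}
Suppose that $\rho<\min(n,N)$. Take $X_*$ from Lemma~\ref{lem:range}, choose $U_*$ with $\Psi_\bT(X_*,U_*)=0$, and put $V=\im X_*\subsetneq\K^n$. The space $V$ is spanned by all vectors $X\xi$ with $X\in\cX$, so $\tau_gV=V$ by \eqref{eq:action}. Define
\begin{align*}
\cY&=\{Y\in\K^{n\times N}:\text{there is }U\text{ with }\im\Psi_{\bT,i}(Y,U)\subset V\text{ for all }i\},\\
\mathcal N&=\{\xi\in\K^N:Y\xi\in V\text{ for all }Y\in\cY\}.
\end{align*}
By \eqref{eq:action} and \eqref{eq:equivariance}, both are stable $\K$-spaces.

\emph{Step 1: $\ker X_*\subset\mathcal N$.}
Let $Y\in\cY$, with an associated $U$. Since $V=\im X_*$, there are matrices $S_i\in\K^{N\times N}$ such that $\Psi_{\bT,i}(Y,U)=X_*S_i$. Consider the derivation
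\[
\partial=\sum_{i,a,b}(S_i)_{ab}\,\frac{\partial}{\partial(\bT_i)_{ab}}
\]
of $\K$. It vanishes on $\R$ and satisfies $\partial\bT_i=S_i$. Applying it to $A_iX_*+B_iU_*-X_*\bT_i=0$ gives
\[
\Psi_{\bT,i}(\partial X_*,\partial U_*)=X_*S_i .
\]
Hence $Y-\partial X_*\in\cX$, and so $\im(Y-\partial X_*)\subset V$. If $X_*\xi=0$, then $(\partial X_*)\xi=-X_*\partial\xi\in V$. It follows that $Y\xi\in V$.

\emph{Step 2: $\im Y\subset V$ for every $Y\in\cY$.}
We have $\ker X_*\neq0$ because $\rho<N$, so $\mathcal N\neq0$. The action on $\K^N$ has weight one. By Lemma~\ref{lem:weight}, $N$ divides $\dim_\K\mathcal N$, and therefore $\mathcal N=\K^N$.

\emph{Step 3: a contradiction.}
Put $r=n-\rho\geq1$, and choose $R\in\K^{r\times n}$ with kernel $V$. Evaluate $R$ at a real model where it is defined and has rank $r$. Condition \eqref{eq:H} applies to the resulting real matrix. Evaluation cannot increase rank, so $\rank\cH(R)>(d+1)r$ over $\K$. Lemma~\ref{lem:count} then yields $Y\in\cY$ with $RY\neq0$, contrary to Step 2.
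\end{proof}

We can now prove the main result.

\begin{theorem}[Model assignment]\label{thm:main}
For any system \eqref{eq:system}, the following are equivalent.
\begin{enumerate}[(i)]
\item Condition \eqref{eq:H} holds.
\item There are matrices $X(T)$ and $U(T)$, polynomial in the model $T$ of order $n$, such that $\det X\not\equiv0$ and the gain $U(T)X(T)^{-1}$ assigns $T$ whenever $\det X(T)\neq0$.
\item Almost every model of order $n$ is assignable.
\item The assignable models do not form a null set.
\item For some gain $\Theta$, the Sylvester map $\Psi_{T^\Theta}$ is surjective.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Proposition~\ref{prop:rank} with $N=n$ gives a solution of $\Psi_\bT(X,U)=0$ over $\K$ with $\det X\neq0$. Multiply it by a common denominator and evaluate at $T$.

(ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). The zero set of a nonzero polynomial is a null set.

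(iv) $\Rightarrow$ (v). The assignable models form the image of the smooth map
\[
\Gamma(X,\Theta)=\big(X^{-1}(A_i+B_i\Theta)X\big)_{i=0}^d .
\]
By Sard's theorem, $\Gamma$ is a submersion at some point. Since $\Gamma(Xg,\Theta)=g^{-1}\Gamma(X,\Theta)g$, we may take this point to be $(I,\Theta)$. The differential there sends $(Y,\Theta')$ to $\Psi_{T^\Theta}(Y,\Theta Y+\Theta')$. Hence $\Psi_{T^\Theta}$ is surjective.

(v) $\Rightarrow$ (i). We have $\Psi_{T^\Theta}(I,\Theta)=0$. So statement (b) of Lemma~\ref{lem:count} holds, with $Y=I$, for every $R$ of full row rank. Statement (a) follows.
\end{proof}

\begin{remark}
The set of gains satisfying (v) is either empty or the complement of a proper algebraic set. One rank computation at a gain drawn from a density therefore decides \eqref{eq:H} with probability one. Likewise, if $T$ is assignable, then almost every solution $(X,U)$ of the linear equation $\Psi_T(X,U)=0$ yields a gain that assigns it.
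\end{remark}

When \eqref{eq:H} fails, part of the dynamics may still be free. Call a subspace $V\subset\R^n$ \emph{assignable} if, for almost every model $T$ of order $\dim V$, there are $\Theta$ and $X$ with $\im X=V$ and $(A_i+B_i\Theta)X=XT_i$ for all $i$. The zero subspace counts as assignable.

\begin{theorem}[Assignability decomposition]\label{thm:decomposition}
The function $e$ has a smallest maximizer $V_*$, and $V_*$ is the largest assignable subspace.
\end{theorem}

\begin{proof}
We first show that a subspace $V\neq0$ is assignable if and only if
\begin{equation}\label{eq:strict}
e(V')<e(V)\qquad\text{for all }V'\subsetneq V.
\end{equation}
Let $V_1\subset V$ consist of the first components of the elements of $\cE_V$. If $V$ is assignable, then $V_1=V$ by definition. In general, $\cE_V/\cE_{V_1}$ embeds in $(V/V_1)^{d+1}$, so $e(V)\leq e(V_1)$. Thus \eqref{eq:strict} also forces $V_1=V$.

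We may therefore assume $V_1=V$. Then $\cE_V$ is the transition space of a system with state space $V$. Its state matrices come from a linear section of the first projection, and its input matrices from the kernel of that projection. The equation $\Psi_T(X,U)=0$ can be solved for $U$ exactly when $(X\xi,XT_0\xi,\ldots,XT_d\xi)\in\cE$ for all $\xi$. For injective $X$ we can write $U=\Theta X$. The equivalence now follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:excess}(i), applied to the system on $V$.

Since $\cE_V+\cE_{V'}\subset\cE_{V+V'}$ and $\cE_V\cap\cE_{V'}=\cE_{V\cap V'}$, we have
\[
e(V+V')+e(V\cap V')\geq e(V)+e(V').
\]
The maximizers of $e$ are therefore closed under intersection. The smallest one, $V_*$, satisfies \eqref{eq:strict}, so it is assignable. If an assignable $V$ were not contained in $V_*$, then $e(V\cap V_*)<e(V)$. This would give $e(V+V_*)>e(V_*)$, which is impossible.
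\end{proof}

For system \eqref{eq:backward} with $A$ invertible, \eqref{eq:solved} holds with $M_0=A^{-1}$, $M_1=-A^{-1}C$ and $V_0=\im A^{-1}B$. By Lemma~\ref{lem:excess}(ii), $V_*$ is then the reachable subspace in the controllability decomposition of \citet{zuo}.

\section{Pole assignment and exact controllability}\label{sec:poles}

We begin with a class of targets that has no exceptions. A list of \emph{real modes} $t^{(1)},\ldots,t^{(n)}\in\R^{d+1}$ is \emph{assignable} if, for some gain $\Theta$ and in some basis, each $A_i+B_i\Theta$ is upper triangular with diagonal $(t_i^{(1)},\ldots,t_i^{(n)})$. The poles are then the inner products $\langle t^{(j)},t^{(l)}\rangle$, $j\leq l$. We assign common eigenvectors one at a time, as \citet{haimovich} do for switched systems.

\begin{proposition}\label{prop:modes}
Under \eqref{eq:H}, every list of real modes is assignable.
\end{proposition}

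\begin{proof}
Suppose that independent vectors $y_1,\ldots,y_{j-1}$ have been chosen, where $j\leq n$. Let $R$ have full row rank and their span as its kernel. Lemma~\ref{lem:count} with $N=1$ and $T=t^{(j)}$ gives $y_j\notin\ker R$ and $v_j\in\R^m$ such that
\[
A_iy_j+B_iv_j-t_i^{(j)}y_j\in\ker R\qquad\text{for all }i.
\]
After $n$ steps, define $\Theta$ by $\Theta y_j=v_j$.
\end{proof}

These spectra depend on at most $n(d+1)$ parameters. The next lemma shows that a single noise already allows all $\nu$ poles to move independently.

\begin{lemma}\label{lem:open}
If $m\geq(n+1)/2$, there is a system \eqref{eq:system} for which $\Theta\mapsto p_{T^\Theta}$ is a submersion at $\Theta=0$. In particular, the admissible polynomials have nonempty interior in $\R^\nu$.
\end{lemma}

\begin{proof}
By adding zero coefficients, we may assume $d=1$ and $m=\lfloor n/2\rfloor+1$. Make three choices:
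\begin{itemize}
\item positive numbers $a_j$ whose products $a_ia_j$, $i\leq j$, are distinct;
\item a zero--one matrix $K$ with zero diagonal, $K_{ij}+K_{ji}=1$ for $i\neq j$, and row sums at most $m-1$;
\item matrices $F,G\in\R^{n\times m}$ such that any $m$ of their $2n$ rows are independent.
\end{itemize}
To obtain $K$, place the indices evenly on a circle and orient each pair so that the clockwise arc from the first index to the second is a shortest one.

For $s>0$ put $A_0=\diag(a_j)$, $B_0=sF$, $A_1=\sqrt s\,K$ and $B_1=\sqrt s\,G$. The operator $\cL_{T^\Theta}$ is polynomial in $(s,\Theta)$. At $s=0$ it is diagonal in the standard basis of $\mathbb S^n$, with simple eigenvalues. Near $(0,0)$ its eigenvalues are thus real analytic functions
\[
\lambda_{ij}=a_ia_j+s\mu_{ij}(\Theta)+O(s^2),\qquad i\leq j.
\]
With $K'=K+G\Theta$, first-order perturbation theory gives
\begin{align*}
\mu_{jj}&=2a_j(F\Theta)_{jj}+(K'_{jj})^2,\\
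\mu_{ij}&=a_j(F\Theta)_{ii}+a_i(F\Theta)_{jj}+K'_{ii}K'_{jj}+K'_{ij}K'_{ji},\qquad i<j.
\end{align*}
The differentials of these functions at $\Theta=0$ span the same space as the $\nu$ linear forms
\[
(F\Theta)_{jj}\quad(1\leq j\leq n),\qquad(G\Theta)_{ij}\quad(K_{ji}=1).
\]
Each form involves only column $j$ of $\Theta$, and at most $m$ forms involve a given column. They are independent by the choice of $F$ and $G$. Hence $\Theta\mapsto(\lambda_{ij})$ is a submersion at $0$ for small $s>0$. Finally, distinct real roots are local coordinates on the space of monic polynomials.
\end{proof}

\begin{theorem}[Pole assignment]\label{thm:poles}
Under \eqref{eq:H}, every admissible polynomial is a limit of assignable ones. The admissible polynomials that are not assignable lie in a semialgebraic set of dimension less than $\nu$. In particular, almost every admissible polynomial is assignable.
\end{theorem}

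\begin{proof}
Let $\mathcal A$ be the set of assignable polynomials. It is the image of a polynomial map, so it is semialgebraic. By Theorem~\ref{thm:main}, the assignable models are dense. Since $p_T$ is continuous in $T$ and invariant under similarity, every admissible polynomial lies in $\overline{\mathcal A}$. It remains to recall that $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$ for every nonempty semialgebraic set \citep[Proposition 2.8.13]{bochnak}.
\end{proof}

The converse statements rest on a lower bound for the decay rate.

\begin{lemma}\label{lem:growth}
Suppose that there are $R\neq0$ and $c>0$ such that $\sum_i|Rv_i|^2\geq c|Rv|^2$ for all $(v,v_0,\ldots,v_d)\in\cE$. Then system \eqref{eq:system} is not exactly null controllable, and the admissible polynomials that are not assignable have positive measure.
\end{lemma}

\begin{proof}
For every control,
\[
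\E|Rx_{k+1}|^2=\sum_{i=0}^d\E|R(A_ix_k+B_iu_k)|^2\geq c\,\E|Rx_k|^2 .
\]
So $\E|Rx_k|^2\geq c^k|Ry|^2$. This excludes null controllability. It also shows that every closed loop has a pole of modulus at least $c$.

By Lemma~\ref{lem:open}, there is a nonempty bounded open set of admissible polynomials. Replacing $T$ by $sT$ multiplies the poles by $s^2$ and acts on the coefficients of $p_T$ by an invertible linear map. For small $s>0$ we obtain an open set of admissible polynomials whose roots all have modulus less than $c$.
\end{proof}

To connect assignment with controllability, put
\[
J=\begin{pmatrix}A_0&B_0\\ \vdots&\vdots\\ A_d&B_d\end{pmatrix}\in\R^{(d+1)n\times(n+m)}.
\]
For system \eqref{eq:backward} this matrix is $\left(\begin{smallmatrix}A&B&C\\0&0&I\end{smallmatrix}\right)$, which has full row rank when $A$ is invertible.

\begin{theorem}[Wonham-type theorem]\label{thm:wonham}
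Suppose that $J$ has full row rank. Then the following are equivalent.
\begin{enumerate}[(i)]
\item System \eqref{eq:system} is exactly null controllable.
\item Condition \eqref{eq:H} holds.
\item Almost every model of order $n$ is assignable.
\item Almost every admissible polynomial is assignable.
\item Every list of real modes is assignable.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (ii) and (iii) are equivalent by Theorem~\ref{thm:main}. They imply (iv) and (v) by Theorem~\ref{thm:poles} and Proposition~\ref{prop:modes}.

(v) $\Rightarrow$ (i). Assign the zero modes. All closed-loop matrices are then strictly upper triangular in one basis, so $x_n=0$.

It remains to show that (i) and (iv) both fail when (ii) fails. Let $(M_0,\ldots,M_d)$ be the first $n$ rows of a right inverse of $J$, and let $V_0$ be the projection of $\ker J$ to $\R^n$. Then \eqref{eq:solved} holds, with no permutation of the components. If (ii) fails, Lemma~\ref{lem:excess} gives a proper subspace $V\supset V_0$ that is invariant under all $M_i$. Choose $R$ of full row rank with kernel $V$, and write $RM_i=\overline M_iR$. On $\cE$ we have $Rv=\sum_i\overline M_iRv_i$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:growth} applies.
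\end{proof}

\begin{remark}
The hypothesis on $J$ is the one needed to reach random targets. Let $\mathcal C_\ell$ be the span of the random vectors $w_0^{i_0}\cdots w_\ell^{i_\ell}v$ with $v\in\R^n$. For one noise with values $\pm1$, this is the space of all $\mathcal F_\ell$-measurable targets. Reaching $x_{\ell+1}=\sum_iw_\ell^iv_i$ requires $(v_0,\ldots,v_d)\in\im J$. Conversely, if $J$ has full row rank, backward recursion makes every element of $\mathcal C_\ell$ the endpoint of a trajectory, and a null control then corrects the initial state. So, for arbitrary coefficients, every state can be steered to every element of $\mathcal C_\ell$ for some $\ell$ if and only if $J$ has full row rank and \eqref{eq:H} holds.

The hypothesis cannot be omitted from Theorem~\ref{thm:wonham}. The scalar system $x_{k+1}=u_k$, with zero noise coefficients, satisfies (i) and (iv) but not (ii).
\end{remark}

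The word ``almost'' in (iv) is necessary, in contrast with the deterministic theorem.

\begin{proposition}\label{prop:sharp}
Let $n=4$ and $d=1$. The polynomial $p(\lambda)=\lambda^6(\lambda-1)(\lambda+1)^3$ is admissible. If $A$ is invertible and $(A,b)$ is a controllable single-input pair, then the system
\[
x_{k+1}=Ax_k+bu_k+w_kz_k
\]
is exactly null controllable, but $p$ is not assignable.
\end{proposition}

\begin{proof}
For any model $S$ we have
\begin{equation}\label{eq:trace}
2\tr\cL_S=\sum_i\big((\tr S_i)^2+\tr S_i^2\big).
\end{equation}
Identify $\R^4$ with the quaternions, and let $T_0,T_1$ be left multiplication by $\mathbf i/\sqrt2$ and $\mathbf j/\sqrt2$. Then $\cL_T$ is the average of two commuting involutions, so it is diagonalizable with eigenvalues in $\{1,0,-1\}$. A fixed point of $\cL_T$ commutes with $T_0$ and $T_1$. It is therefore a right multiplication, and being symmetric it is scalar. So the eigenvalue $1$ is simple. Formula \eqref{eq:trace} gives $\tr\cL_T=-2$, whence $p_T=p$.

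Now let $S$ be any real model with $p_S=p$. We show that $S_0^2$ is scalar. Put $S$ in block triangular form, with diagonal blocks $S^{(j)}$ of orders $n_j$ that have no nontrivial common invariant real subspace. A diagonal scaling makes the off-diagonal blocks arbitrarily small, so deleting them does not change $p_S$. Hence $\prod_jp_{S^{(j)}}$ divides $p$, and the spectral radius $r_j$ of $\cL_{S^{(j)}}$ is at most one.

A linear operator that preserves the positive semidefinite cone has a nonzero eigenmatrix in that cone for its spectral radius \citep{vandergraft}. The range of such an eigenmatrix of $\cL_{S^{(j)}}$ is invariant under $S^{(j)}$, so the eigenmatrix is positive definite. After a change of basis in each block we may assume that
\[
\sum_iS_i^{(j)}S_i^{(j)\top}=r_jI .
\]
For a real square matrix $Q$ we have $\tr Q^2\geq-\tr QQ^\top$, with equality only if $Q$ is skew-symmetric. Thus \eqref{eq:trace} gives
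\[
-4=2\tr\cL_S\geq-\sum_jr_jn_j\geq-4 .
\]
So all diagonal blocks are skew-symmetric and all $r_j$ equal one. Since $1$ is a simple root of $p$, there is only one block. Now $S_0^2+S_1^2=-I$, so the symmetric matrix $S_0^2$ commutes with both $S_0$ and $S_1$. Its eigenspaces are common invariant subspaces, and it must be scalar.

The given system is exactly null controllable, already with $z=0$. Every closed-loop drift matrix $A+bF$ has $b$ as a cyclic vector. Its minimal polynomial has degree four, so its square is not scalar.
\end{proof}

For generic coefficients, the number of inputs determines which kind of pole assignment is possible.

\begin{theorem}\label{thm:generic}
Fix $n$, $m$ and $d\geq1$. For almost every choice of the coefficients in \eqref{eq:system}:
\begin{enumerate}[(i)]
\item the assignable polynomials have nonempty interior if and only if $m\geq(n+1)/2$;
\item almost every admissible polynomial is assignable if and only if $m\geq dn+1$.
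\end{enumerate}
\end{theorem}

\begin{proof}
(i). If $m<(n+1)/2$, then $mn<\nu$, and the image of $\Theta\mapsto p_{T^\Theta}$ is a null set. Otherwise, by Lemma~\ref{lem:open}, some $\nu\times\nu$ minor of the Jacobian at $\Theta=0$ is a nonzero polynomial in the coefficients.

(ii). If $m\leq dn$, then $J$ is injective for almost every system, and Lemma~\ref{lem:growth} applies with $R=I$.

Let $m\geq dn+1$. Consider the system $x_{k+1}=Ax_k+bu_k+\sum_{i=1}^dw_k^iz_k^i$ with $(A,b)$ controllable, any further inputs having zero coefficients. It satisfies \eqref{eq:H}, by Lemma~\ref{lem:excess}(ii) with the drift component in the role of $v$. By Theorem~\ref{thm:main}, $\Psi_{T^\Theta}$ is surjective for some $\Theta$. For this fixed $\Theta$, a maximal minor of $\Psi_{T^\Theta}$ is then a nonzero polynomial in the coefficients. So almost every system satisfies \eqref{eq:H}, and Theorem~\ref{thm:poles} applies.
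\end{proof}

We close with continuous time. Let $W$ be a $d$-dimensional Brownian motion with its natural filtration, and consider
\begin{equation}\label{eq:sde}
dx=(A_0x+B_0u)\,dt+\sum_{i=1}^d(A_ix+B_iu)\,dW^i .
\end{equation}
Assignability of models and of modes depends only on the matrices. Section~\ref{sec:model} and Proposition~\ref{prop:modes} therefore apply to \eqref{eq:sde} without change. Poles, and admissible and assignable polynomials, now refer to the operator
\[
P\mapsto T_0P+PT_0^\top+\sum_{i=1}^dT_iPT_i^\top .
\]
Exact controllability means that square-integrable adapted controls steer every initial state to every square-integrable random target at a given positive time. It requires the stacked matrix of $B_1,\ldots,B_d$ to have rank $dn$. A feedback and a change of inputs then bring \eqref{eq:sde} to the form
\begin{equation}\label{eq:bsde}
dx=\Big(Ax+Bu+\sum_{i=1}^dC_iz^i\Big)dt+\sum_{i=1}^dz^i\,dW^i .
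\end{equation}
This system is exactly controllable if and only if no proper subspace contains $\im B$ and is invariant under $A,C_1,\ldots,C_d$. For these facts see \citet{peng} when $d=1$, and \citet[Theorems 3 and 8]{luwang} in general.

\begin{corollary}\label{cor:continuous}
Suppose that the stacked matrix of $B_1,\ldots,B_d$ has rank $dn$. Then exact controllability of \eqref{eq:sde} is equivalent to each of the statements (ii)--(v) of Theorem~\ref{thm:wonham}, with poles understood in the continuous-time sense.
\end{corollary}

\begin{proof}
The transition space has the form \eqref{eq:solved}, with the drift component as $v$, the matrices $A,C_1,\ldots,C_d$ as the $M_i$, and $V_0=\im B$. By Lemma~\ref{lem:excess}, exact controllability is equivalent to \eqref{eq:H}, and hence to (iii). It implies (v) by Proposition~\ref{prop:modes}. It implies (iv) because the proof of Theorem~\ref{thm:poles} uses only that $p_T$ is polynomial in $T$ and invariant under similarity.

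Suppose that exact controllability fails. Passing to the quotient by the proper invariant subspace gives a system \eqref{eq:bsde} with $B=0$ for the projected state $\bar x$. Completing the squares,
\[
\frac{d}{dt}\E|\bar x|^2=\E\Big(2\bar x^\top\bar A\bar x+\sum_{i=1}^d\big(2\bar x^\top\bar C_i\bar z^i+|\bar z^i|^2\big)\Big)\geq-c\,\E|\bar x|^2,
\]
with $c$ independent of the gain. Every closed loop therefore has a pole with real part at least $-c$. Taking all modes equal to $(-s,0,\ldots,0)$ with $2s>c$ shows that (v) fails.

The proof of Lemma~\ref{lem:open} applies with distinct sums $a_i+a_j$ in place of the products, and with the factors $a_i,a_j$ in $\mu_{ij}$ replaced by $1$. So the admissible polynomials contain a nonempty bounded open set. Replacing $T_0$ by $T_0-sI$ shifts all poles by $-2s$. For large $s$ this gives an open set of admissible polynomials that are not assignable, and (iv) fails.
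\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a linear system with multiplicative noise and arbitrary constant coefficients, the inequality \eqref{eq:H} decides whether constant state feedback can produce almost every model of the same order or only a null set of them. For backward-structured systems, with invertible drift matrix in discrete time, this inequality is exact controllability. Exact controllability is therefore equivalent to generic assignment of the entire closed loop, and to assignment of almost every admissible second-moment spectrum.

Two questions are left open. We have not described the admissible spectra explicitly, nor the exceptional ones for a given system. For individual systems that do not satisfy the rank hypothesis of Theorem~\ref{thm:wonham}, we have a criterion for assigning models but only a sufficient condition for assigning poles.

\end{document}
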